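# Attractive Periodic Sets in High-Gain Recurrent Networks (with a Classification of All Periodic Orbits above a Sharp Gain Threshold)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the periodic orbits of discrete-time recurrent networks of $N$ sigmoid neurons whose gains exceed an explicit threshold. The weights are arbitrary, and the input only has to avoid finitely many hyperplanes. Periodic orbits of all periods correspond one-to-one to closed walks in a graph on the faces of the activation hypercube, and the number of expanding directions of an orbit equals its number of unsaturated neurons. In particular, the attractive orbits correspond exactly to the cycles of the binary threshold network. For non-singular weights they attract almost every state. Every neuron, at every point of an attractive orbit, saturates exponentially fast in the gain, and we find the exact exponent. The earlier bound was reciprocal in the gain and applied to one neuron at one point. Our threshold is set by the saddle-node bifurcation of a single neuron and is optimal for every $N$.

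## 1 Introduction

A recurrent network with steep sigmoid transfer functions is often treated as a network of binary threshold units. Attractive fixed points are then read as stored patterns, and attractive periodic orbits as cycles of a finite state machine.

One half of this picture is well understood. At high gain, small neighborhoods of the binary states are mapped into one another as the threshold network prescribes (Omlin & Giles, 1996; Šíma, 1997; Carrasco et al., 2000; for trained networks see Anselmi, 2026). Cycles of the threshold network therefore give rise to attractive orbits.

The converse is harder. Even two neurons can produce chaos (Wang, 1991; Huang & Zou, 2005), and so one must exclude further attractive orbits of arbitrarily long period. The closest results are the following.

- Hirsch (1994) proved that attractive *fixed points* saturate at high gain when the self-connections have a common sign. He pointed out that no corresponding result was known for periodic orbits.
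- Vidyasagar (1993) studied, face by face and for almost all inputs, the location and stability of the high-gain *equilibria* of continuous-time networks.
- Tiňo, Horne and Giles (2001, theorems 5 and 6) treated *all periods*. For non-singular weights and a common gain $\mu$, they showed that each attractive periodic orbit has some point at which some neuron is within $O(1/\mu)$ of saturation. For two neurons, they also divided the state space into regions associated with attractive, saddle and repulsive fixed points.

In this paper we prove the converse, and with it a strong form of the saturation theorem of Tiňo et al. Sections 4 and 5 classify all periodic orbits and show that almost every trajectory ends on an attractive one. To our knowledge, no such classification was available for general weights, even without an explicit gain bound. Section 6 shows that our bound cannot be improved. Section 7 gives the exact rate of saturation, and also improves the rate $1/\mu$ for the exceptional inputs that the classification does not cover.

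We begin by fixing the terminology and the model.

## 2 Basic definitions

Let $x$ be a fixed point of $F^Q$, where $F$ is a smooth map. The eigenvalues of the Jacobian of $F^Q$ at $x$ are its *multipliers*. The orbit of $x$ is *attractive* if it is asymptotically stable. This is so if all multipliers have modulus below one, and it is not so if some multiplier has modulus above one.

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm. A vector with no coordinates has norm zero. For index sets $I$ and $S$, the symbols $x_I$ and $W_{IS}$ denote the corresponding subvector and submatrix. The vector of ones is $\mathbf 1$.

A *closed walk* of length $Q$ in a directed graph is a sequence of arcs $C_0\to C_1\to\dots\to C_Q=C_0$, with the starting node specified.

## 3 The model

Tiňo et al. use the transfer functions $B+A/(1+e^{-\mu u})$, $A>0$, which include the hyperbolic tangent. The substitution $x\mapsto(x-B\mathbf 1)/A$ replaces the weight matrix $W$ by $AW$ and the input $T$ by $T+BW\mathbf 1$. We may therefore take

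$$g_i(u)=\sigma(\mu_i u),\qquad \sigma(s)=\frac1{1+e^{-s}},\qquad \mu_i>0. \tag{1}$$

The state evolves in $\mathcal O=[0,1]^N$ by

$$x^{(t+1)}=F(x^{(t)}),\qquad F_i(x)=g_i(\ell_i(x)),\qquad \ell(x)=Wx+T. \tag{2}$$

The matrix $W\ne0$ may be singular, and the gains may differ. Put

$$\mu=\min_i\mu_i,\qquad \omega=\|W\|=\max_i\sum_j|w_{ij}|. \tag{3}$$

We always assume $\mu\omega>4$. (With a common gain and $\mu\omega<4$, the map $F$ is a contraction.) Define

$$h=\min_{s\ge0}\,\bigl[s+\omega\,\sigma(-\mu s)\bigr]. \tag{4}$$

The bracket is strictly convex for $s\geq 0$ and has a unique minimizer $\theta>0$. With $\eta=\sigma(-\mu\theta)<1/2$,

$$\mu\omega\,\eta(1-\eta)=1,\qquad \theta=\frac1\mu\ln\frac{1-\eta}{\eta},\qquad h=\theta+\omega\eta. \tag{5}$$

The number $h$ decreases with $\mu$. Taking $s=0$ and $s=\mu^{-1}\ln(\mu\omega)$ in (4) gives

$$h<\frac\omega2,\qquad h<\frac{1+\ln(\mu\omega)}{\mu}. \tag{6}$$

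The *threshold network* is the map $H$ on $\{0,1\}^N$ with $H_i(b)=1$ exactly when $\ell_i(b)>0$.

## 4 Analysis on the faces of the activation hypercube

We identify each closed face of $\mathcal O$ with a word $C\in\{0,1,*\}^N$. Its free coordinates form the set $S(C)=\{j: C_j=*\}$, and $\dim C=|S(C)|$. The *margin* of the network is

$$\delta=\min\bigl\{\|\ell_I(x)\| :\ C\text{ a face},\ x\in C,\ |I|=\dim C+1\bigr\}. \tag{7}$$

Thus, at a point of a $k$-dimensional face, at most $k$ net inputs are smaller than $\delta$ in absolute value. The condition $\delta>0$ is analogous to non-degeneracy of a bimatrix game (von Stengel, 2002).

The margin vanishes exactly when $-T_I\in(WC)_I$ for one of the pairs $C,I$ in (7). The set $(WC)_I$ has dimension less than $|I|$. Hence, *for every $W$, we have $\delta>0$ for all $T$ outside a finite union of hyperplanes*.

The *face graph* $\Gamma$ has the $3^N$ faces as nodes. There is an arc $C\to C'$ if $\dim C=\dim C'$ and there is a point $p\in C$ at which each $\ell_i(p)$ is negative, zero or positive according as $C'_i$ is $0$, $*$ or $1$. The graph does not depend on the gains. When $\delta>0$, its arcs between vertices of the hypercube are $b\to H(b)$. The other arcs come from filling the jump of the step function with a vertical segment, a device used for interval maps by Jeffrey and Webber (2020).

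**Lemma 1:** *Let $\delta>0$, let $C$ be a face with $S=S(C)$, and let $|I|=|S|$. Let $P$ be the set of points $y$ in the affine hull of $C$ with $\|\ell_I(y)\|<\delta$, and suppose that $P$ meets $C$. Then $P\subseteq C$, the matrix $W_{IS}$ is invertible, and there is exactly one arc $C\to C'$ with $S(C')=I$. For $i\notin I$, we have $\ell_i\le-\delta$ on $P$ if $C'_i=0$, and $\ell_i\ge\delta$ on $P$ if $C'_i=1$.*

*Proof:* The relative boundary of $C$ is a union of faces of dimension $|I|-1$, and by (7) the set $P$ misses it. Since $P$ is convex, $P\subseteq C$. In particular $P$ contains no line, so $W_{IS}$ is invertible. Hence the affine hull of $C$ contains exactly one point $p$ with $\ell_I(p)=0$, and $p\in P$.

For $i\notin I$, applying (7) to $I\cup\{i\}$ gives $|\ell_i|\ge\delta$ on $P$. By convexity, $\ell_i$ has the sign of $\ell_i(p)$ throughout $P$. ■

## 5 Carrying the results over to the sigmoid network

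In this section we assume

$$\delta>h, \tag{8}$$

and fix a number $\lambda$ with $h/\delta<\lambda<1$. By (6), any network with a positive margin satisfies (8) at high gain.

Put $\eta_j=g_j(-\theta)\le\eta$. We partition $\mathcal O$ into $3^N$ regions $R(C)$. In $R(C)$, the coordinate $x_j$ lies in

$$[0,\eta_j],\qquad(\eta_j,1-\eta_j),\qquad\text{or}\qquad[1-\eta_j,1],$$

according as $C_j$ is $0$, $*$ or $1$. In the middle case neuron $j$ is called *unsaturated*. Note that neuron $i$ is unsaturated in $F(x)$ exactly when $|\ell_i(x)|<\theta$. The *itinerary* of an orbit is the sequence of faces $C_t$ with $x^{(t)}\in R(C_t)$.

For two neurons with a common gain, these are, up to boundaries, the attractive, saddle and repulsive regions of Tiňo et al., with both of their parameters set to $\mu\omega$.

The first step is to show that the number of unsaturated neurons never increases. For vertices, this is the invariance argument of the automata literature cited in section 1.

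**Lemma 2:** *If $x\in R(C)$ and $F(x)\in R(C')$, then $\dim C'\le\dim C$. If the dimensions are equal, then $C\to C'$ is an arc of $\Gamma$.*

*Proof:* Let $I=S(C')$. Obtain $q\in C$ from $x$ by rounding $x_j$ to $C_j$ for all $j\notin S(C)$. Then $\|\ell(q)-\ell(x)\|\le\omega\eta$, so $\|\ell_I(q)\|\le\theta+\omega\eta<\delta$. By (7), $|I|\le\dim C$.

In the case of equality, Lemma 1 applies with $q\in P$. For $i\notin I$ we have $|\ell_i(q)|\ge\delta>\omega\eta$, so $\ell_i(x)$ and $\ell_i(q)$ have the same sign. The arc given by Lemma 1 therefore ends at $C'$. ■

The next lemma deliberately allows points outside $\mathcal O$.

**Lemma 3:** *Let $C\to C'$ be an arc, $S=S(C)$ and $I=S(C')$. Suppose $y\in\mathbb R^N$ satisfies*

$$|y_j-C_j|\le\eta_j/\lambda\quad(j\notin S),\qquad |\ell_i(y)|\le\theta/\lambda\quad(i\in I). \tag{9}$$

*Then $\eta_j<y_j<1-\eta_j$ for $j\in S$. For $i\notin I$, we have $\ell_i(y)<-\theta$ if $C'_i=0$, and $\ell_i(y)>\theta$ if $C'_i=1$.*

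*Proof:* Lemma 1 applies, because the point $p$ defining the arc lies in $P\cap C$. Obtain $q$ by rounding $y_j$ to $C_j$ for $j\notin S$. Then $\|\ell_I(q)\|\le h/\lambda<\delta$, so $q\in P\subseteq C$. The claim for $i\notin I$ follows from Lemma 1, since $\delta-\omega\eta/\lambda>\theta$.

For $j\in S$ we now know that $y_j=q_j\in[0,1]$. If $y_j$ were within $\eta_j$ of $0$ or $1$, we could round it too. This would give a point $q'$ on a face of dimension $|I|-1$ with $\|q'-y\|\le\eta/\lambda$. Then $\|\ell_I(q')\|<\delta$, contrary to (7). ■

To turn Lemma 3 into a bound on derivatives without any loss, we measure displacements relative to the room left in (9). Weighting by the distance to a boundary is the idea behind the quasihyperbolic metric (Gehring & Palka, 1976). On the closure of $R(C)$, define

$$a_j(x_j)=\begin{cases}\eta_j/\lambda-|x_j-C_j|, & j\notin S(C),\\[2pt] g_j'(u)\,(\theta/\lambda-|u|),\ \text{ where } u=g_j^{-1}(x_j), & j\in S(C).\end{cases} \tag{10}$$

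These functions are positive and Lipschitz. The coordinates $\xi_j=\int dx_j/a_j(x_j)$ map the closure of $R(C)$ onto a compact box $\mathcal B_C=\mathcal B_C^+\times\mathcal B_C^-$. Here $\xi^+$ collects the coordinates in $S(C)$, and $\xi^-$ the others. The coordinate change and its inverse have Lipschitz derivatives.

We now write one step of the network in the cross form used in hyperbolic dynamics (see Shilnikov et al., 1998).

**Lemma 4:** *For each arc $C\to C'$ there is a map*

$$K=(K^+,K^-):\ \mathcal B_C^-\times\mathcal B_{C'}^+\to\operatorname{int}\bigl(\mathcal B_C^+\times\mathcal B_{C'}^-\bigr)$$

*such that $F$ sends $\xi\in\mathcal B_C$ to $\xi'\in\mathcal B_{C'}$ if and only if*

$$(\xi^+,\xi'^-)=K(\xi^-,\xi'^+). \tag{11}$$

*The derivative $DK$ is Lipschitz, the block $\partial K^+/\partial\xi'^+$ is everywhere invertible, and $\|DK\|\le\lambda$.*

*Proof:* Let $S=S(C)$ and $I=S(C')$. Given $x_j$ for $j\notin S$ and $x'_i$ for $i\in I$, solve the linear system

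$$\ell_i(x)=g_i^{-1}(x'_i),\qquad i\in I,$$

for $x_S$. The solution is unique by Lemma 1. Then put $x'_i=g_i(\ell_i(x))$ for $i\notin I$. This defines $K$ and gives (11). By Lemma 3 with $y=x$, the values lie in the stated interior. In the original coordinates the map is smooth, and $\partial x_S/\partial x'_I=W_{IS}^{-1}\operatorname{diag}(1/g_i')$ is invertible.

It remains to bound $DK$. Take a vector $v$ at $x$ and its image $v'$, so that $v'_i=g_i'(\ell_i(x))(Wv)_i$. Let $a_j$ and $a'_i$ be the weights (10) at $x$ and $x'$. Assume

$$|v_j|\le a_j\quad(j\notin S),\qquad |v'_i|\le a'_i\quad(i\in I).$$

We must show that $|v_j|\le\lambda a_j$ for $j\in S$, and $|v'_i|\le\lambda a'_i$ for $i\notin I$.

By (10), both $x+v$ and $x-v$ satisfy (9), so Lemma 3 applies to both. Moreover, $g_i$ is convex on $(-\infty,0]$ and $g_i'$ is even. Evaluating the tangent at $-|u|$ at the point $-\theta$ gives

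$$g_i(-|u|)-\eta_i\le g_i'(u)\,(\theta-|u|)\qquad\text{for all real }u. \tag{12}$$

- **Let $j\in S$**, and put $u=g_j^{-1}(x_j)$. Both $x_j\pm v_j$ lie in $(\eta_j,1-\eta_j)$, and $\min\{x_j,1-x_j\}=g_j(-|u|)$. By (12),
$$|v_j|\le g_j(-|u|)-\eta_j\le g_j'(u)(\theta-|u|)\le\lambda a_j.$$

- **Let $i\notin I$**, and put $u=\ell_i(x)$. Both $u\pm(Wv)_i$ lie on the same side of $[-\theta,\theta]$, so $|(Wv)_i|\le|u|-\theta$. By (12),
$$|v'_i|\le g_i'(u)(|u|-\theta)\le\eta_i-g_i(-|u|)=\eta_i-|x'_i-C'_i|\le\lambda a'_i.\qquad■$$

From now on, vectors are expressed in the coordinates $\xi$.

**Lemma 5:** *Along an arc, let $v,v'$ be either a tangent vector and its image, or the differences between two solutions $(\xi,\xi')$ of (11).*

*(a) If $\|v^-\|\le\|v^+\|$, then $\|v'^-\|\le\|v'^+\|$ and $\|v\|\le\lambda\|v'\|$.*

*(b) If $\|v'^+\|\le\|v'^-\|$, then $\|v^+\|\le\|v^-\|$ and $\|v'\|\le\lambda\|v\|$.*

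*Proof:* Put $m=\max\{\|v^-\|,\|v'^+\|\}$. By Lemma 4 and convexity of the boxes, both $\|v^+\|$ and $\|v'^-\|$ are at most $\lambda m$. In case (a) we get $\|v^-\|\le\lambda m$, so $m=\|v'^+\|$. In case (b) we get $\|v'^+\|\le\lambda m$, so $m=\|v^-\|$. The claims follow. ■

We can now state the main result. Finding orbits by a contraction on a space of sequences is the method of the anti-integrable limit (Aubry & Abramovici, 1990; Sterling & Meiss, 1998). Lemma 2 guarantees that it finds every periodic orbit here, and Lemma 4 that it works on the whole range (8).

**Theorem 1:** *Assume $\delta>h$. For every $Q\ge1$, the itinerary is a bijection between the fixed points of $F^Q$ and the closed walks of length $Q$ in $\Gamma$. If the faces of the walk have dimension $k$, then $k$ multipliers have modulus at least $(\delta/h)^Q$, and the other $N-k$ have modulus at most $(h/\delta)^Q$.*

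*Proof:* By Lemma 2, the dimension is constant along the itinerary of a periodic orbit, and the itinerary is a closed walk.

Conversely, take a closed walk, and let $K_t$ belong to the arc $C_t\to C_{t+1}$, with $t$ read modulo $Q$. On $\prod_t\mathcal B_{C_t}$, consider the map that simultaneously replaces each pair $(\xi_t^+,\xi_{t+1}^-)$ by $K_t(\xi_t^-,\xi_{t+1}^+)$. By Lemma 4 it is a contraction into the interior. Its unique fixed point is, by (11), the unique orbit with $x^{(Q)}=x^{(0)}$ and the given itinerary.

Let $J$ be the Jacobian of $F^Q$ at $x^{(0)}$. By Lemma 5(a), on the $k$-dimensional space $V^+=\{v:v^-=0\}$ we have

$$\|J^nv\|\ge\lambda^{-nQ}\|v\|\qquad\text{for all }n.$$

For each $m$, the space $\{v:(J^mv)^+=0\}$ has dimension at least $N-k$. By Lemma 5(b), its vectors satisfy

$$\|J^nv\|\le\lambda^{nQ}\|v\|\qquad\text{for }n\le m.$$

By compactness of the Grassmannian, some $(N-k)$-dimensional space $V^-$ satisfies this for all $n$.

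Let $E\subseteq E'$ be the spectral subspaces of $J$ for the eigenvalues of modulus $\le\lambda^Q$ and $<\lambda^{-Q}$, respectively. Then $V^-\subseteq E$ and $V^+\cap E'=\{0\}$. Hence $\dim E=\dim E'=N-k$. Finally, let $\lambda$ decrease to $h/\delta$. ■

**Corollary 1:** *Assume $\delta>h$. The attractive periodic orbits correspond one-to-one to the cycles of $H$, with the same least periods. Counting all periods together, there are at most $2^N$ attractive periodic points. The number of fixed points of $F^Q$ with $k$ expanding directions is $\operatorname{trace}(\mathcal A_k^Q)$, where $\mathcal A_k$ is the adjacency matrix of $\Gamma$ on the $k$-dimensional faces.*

Condition (8) does not make the dynamics trivial. Take

$$\ell_1=1-4(x_1+x_2),\qquad \ell_2=4(x_1+x_2)-3.$$

Here $\omega=8$ and $\delta=1$, so by (6) condition (8) holds for $\mu\ge5$. The only cycle of $H$ is the fixed point $(0,1)$. All four arcs among the edges $(*,0)$ and $(0,*)$ are present, and there are no other arcs between faces of positive dimension. Thus, for every $Q$, the map $F^Q$ has exactly one attractive fixed point and $2^Q$ saddles.

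The next theorem shows that such chaotic sets capture almost no initial states. Its proof is a bounded distortion argument in the spirit of Bowen and Ruelle (1975).

**Theorem 2:** *Assume $\delta>h$ and $\det W\neq0$. For Lebesgue almost every initial state, the itinerary eventually follows the threshold network $H$, and the trajectory converges to an attractive periodic orbit.*

*Proof:* By Lemma 2, the dimension along any itinerary is eventually a constant $k$. If $k=0$, the itinerary follows $H$ and enters a cycle. By Lemma 5(b), the trajectory then converges to the corresponding periodic orbit.

Since $F$ is a diffeomorphism onto its image, preimages of null sets are null. So it suffices to show, for each $k\ge1$, that the states whose whole itinerary has dimension $k$ form a null set.

Fix a $k$-dimensional face $C_0$ and a value of $\xi_0^-$. Let $V_n$ be the set of $\xi_0^+\in\operatorname{int}\mathcal B_{C_0}^+$ for which the dimension is still $k$ at time $n$. By Fubini's theorem, it is enough to prove that $\operatorname{vol}V_n\to0$.

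For a walk $\gamma=(C_0,\dots,C_n)$, $n\ge1$, and a point $z\in\operatorname{int}\mathcal B_{C_n}^+$, put $\xi_n^+=z$ and consider the equations

$$G_t:=(\xi_t^+,\xi_{t+1}^-)-K_t(\xi_t^-,\xi_{t+1}^+)=0,\qquad 0\le t<n. \tag{13}$$

They have a unique solution by the contraction principle. Their derivative with respect to the unknowns $(\xi_t^+,\xi_{t+1}^-)_{t<n}$ is $\mathrm{Id}-L$, with $\|L\|\le\lambda$. Hence $\Phi_\gamma(z)=\xi_0^+$ is continuously differentiable. It is injective, since the initial state determines $z$. The set $V_n$ is the disjoint union of the images of the maps $\Phi_\gamma$.

Regard $(G,\xi_0^+)$ and $(G,\xi_n^+)$ as functions of $(\xi_0^+,\xi_1,\dots,\xi_n)$. The first has a block triangular Jacobian, and the second has Jacobian determinant $\pm\det(\mathrm{Id}-L)$. The quotient of the two determinants is

$$|\det D\Phi_\gamma|=\frac{\prod_{t<n}\bigl|\det(\partial K_t^+/\partial\xi_{t+1}^+)\bigr|}{|\det(\mathrm{Id}-L)|}. \tag{14}$$

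We compare (14) at two points $z$ and $\tilde z$. All $O(1)$ terms below are independent of $n$, $\gamma$, $z$ and $\tilde z$. The two solutions of (13) share $\xi_0^-$, so Lemma 5(a) gives

$$\|\xi_t-\tilde\xi_t\|\le\lambda^{n-t}\|\xi_n-\tilde\xi_n\|,\qquad\text{and hence}\qquad\sum_t\|\xi_t-\tilde\xi_t\|=O(1).$$

There are finitely many arcs. By Lemma 4 and compactness, the logarithms of the two numerators therefore differ by $O(1)$. Likewise, the absolute values of the entries of $\tilde L-L$ sum to $O(1)$.

For $0\le s\le1$, the matrix $L_s=L+s(\tilde L-L)$ has norm at most $\lambda$. So the entries of $(\mathrm{Id}-L_s)^{-1}$ are at most $1/(1-\lambda)$ in absolute value, and

$$\Bigl|\frac d{ds}\ln|\det(\mathrm{Id}-L_s)|\Bigr|=\bigl|\operatorname{trace}\bigl[(\mathrm{Id}-L_s)^{-1}(\tilde L-L)\bigr]\bigr|=O(1).$$

Thus the ratio of the values of (14) at $z$ and $\tilde z$ is $O(1)$.

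If $\Phi_\gamma(z)\in V_{n+1}$, then $z$ lies in the image of $K^+$ for an arc leaving $C_n$. These images form a compact subset of $\operatorname{int}\mathcal B_{C_n}^+$, so they miss a fixed positive fraction of its volume. By the bound on ratios, $\operatorname{vol}V_{n+1}\le(1-c)\operatorname{vol}V_n$ with $c>0$ independent of $n$. ■

## 6 Loss of attractive sets through saddle-node bifurcation

Condition (8) involves neither the period nor the number of neurons. We now show that no weaker condition on $N$, $\mu$, $\omega$ and $\delta$ would suffice.

**Theorem 3:** *Let $N\ge1$, $\mu\omega>4$ and $0<\delta\le h$. The network with common gain $\mu$, weights $W=\omega\,\mathrm{Id}$ and input $T=-\delta\mathbf 1$ has margin $\delta$, and its threshold network has $2^N$ fixed points. If $\delta=h$, then $F$ has a fixed point with multiplier $1$. If $\delta<h$, then $F$ has only one periodic point.*

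*Proof:* By (6), $\delta<\omega/2$, so $H$ is the identity. Every set $I$ in (7) contains an index $i\notin S(C)$, and for this index $|\ell_i|$ is $\delta$ or $\omega-\delta$ on $C$. The value $\delta$ is attained at the origin. Hence the margin is $\delta$.

Each neuron independently iterates the increasing map $x\mapsto\sigma(\mu(\omega x-\delta))$, whose periodic points are all fixed. A point $x=\sigma(-\mu s)$ is fixed exactly when

$$s+\omega\,\sigma(-\mu s)=\delta. \tag{15}$$

If $\delta=h$, then $s=\theta$ is a solution, and its multiplier is $\mu\omega\eta(1-\eta)=1$.

If $\delta<h$, then by (4) there is no solution with $s\ge0$. For $s\le0$, the left side of (15) is concave, exceeds $\delta$ at $s=0$, and tends to $-\infty$ with $s$. So there is exactly one solution. ■

Thus, among all networks with given $\omega$ and $\delta<\omega/2$, the single self-exciting neuron is the last to settle as the gain grows. Beyond its saddle-node bifurcation, no periodic orbit of any such network can bifurcate.

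## 7 Saturation of attractive periodic sets

### 7.1 Growing gain with a positive margin

**Theorem 4:** *Assume $\delta>h$. Let $x^{(t)}$ be any attractive periodic orbit, and let $b^{(t)}$ be the corresponding cycle of $H$. Then, for all $t$,*

$$\|x^{(t)}-b^{(t)}\|\le e^{2-\mu\delta}. \tag{16}$$

*If $W$ and $T$ are fixed and a common gain $\mu$ tends to infinity, then for all $i$ and $t$,*

$$|x_i^{(t+1)}-b_i^{(t+1)}|=(1+o(1))\,e^{-\mu|\ell_i(b^{(t)})|}. \tag{17}$$

*Proof:* Since $x^{(t)}\in R(b^{(t)})$ for all $t$,

$$|x_i^{(t+1)}-b_i^{(t+1)}|=\sigma\bigl(-\mu_i|\ell_i(x^{(t)})|\bigr),\qquad |\ell_i(x^{(t)})|\ge\delta-\omega\eta>0. \tag{18}$$

Now $\sigma(-s)\le e^{-s}$, and $\mu\omega\eta=1/(1-\eta)<2$ by (5). This gives (16). In turn, (16) implies $\mu\|\ell(x^{(t)})-\ell(b^{(t)})\|\to0$. Substituting in (18) gives (17). ■

**Corollary 2:** *Let $\delta>0$ and $\epsilon>0$. If*

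$$\mu>\max\Bigl\{\frac4\omega,\ \frac2\delta\ln\frac{2\omega}\delta,\ \frac{2+\ln(1/\epsilon)}\delta\Bigr\},$$

*then every point of every attractive periodic orbit is within $\epsilon$ of a vertex of $\mathcal O$.*

*Proof:* The inequality $\ln m\le m/2+\ln2-1$, with $m=\mu\delta$, gives

$$1+\ln(\mu\omega)\le\frac{\mu\delta}2+\ln\frac{2\omega}\delta<\mu\delta.$$

By (6), condition (8) holds, and (16) applies. ■

Theorem 6 of Tiňo et al. requires a gain of order $1/\epsilon$ to bring one point of the orbit near a face. Corollary 2 requires a gain of order $\ln(1/\epsilon)$ and brings all points near vertices.

Their bound is uniform in $T$, and ours is not. This is unavoidable. In the network of Theorem 3 with $\delta$ slightly above $h$, equation (15) gives an attractive fixed point with all coordinates close to $\eta>1/(\mu\omega)$.

### 7.2 Growing gain with an arbitrary input

When $\delta=0$, attractive orbits need not approach the vertices. Take the single neuron $F(x)=\sigma(-\mu x)$. On $[1/4,1/2]$ we have $0<F\le e^{-\mu/4}$ and $|(F^2)'|\le\mu^2e^{-\mu/4}/4$. For large $\mu$, the map $F^2$ therefore contracts this interval into itself. The resulting attractive orbit tends to $\{0,1/2\}$.

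Nevertheless, the rate of approach to the boundary $\partial\mathcal O$ found by Tiňo et al. can be improved for every fixed input.

**Theorem 5:** *Fix a non-singular $W$ and any $T$, and put $x^*=-W^{-1}T$. There is $c>0$ such that, for every sufficiently large common gain $\mu$, each attractive periodic orbit has a point within $\mu^{-1-c}$ of $\partial\mathcal O$. If $x^*\notin\partial\mathcal O$, this bound can be replaced by $e^{-c\mu}$.*

*Proof:* Suppose an attractive orbit stays in $[\epsilon,1-\epsilon]^N$. Then $\mu\|\ell(x^{(t)})\|\le\ln(1/\epsilon)$ for all $t$, and so

$$\|x^{(t)}-x^*\|\le\|W^{-1}\|\,\mu^{-1}\ln(1/\epsilon). \tag{19}$$

The Jacobian of $F$ at $x^{(t)}$ is

$$J_t=\mu\operatorname{diag}\bigl(x_i^{(t+1)}(1-x_i^{(t+1)})\bigr)W. \tag{20}$$

Attractiveness excludes $|\det J_t|>1$ for all $t$.

First let $x^*$ be at distance $r>0$ from $\partial\mathcal O$. Take $\epsilon=e^{-c\mu}$ with $c=r/(2\|W^{-1}\|)$. By (19), the orbit is within $r/2$ of $x^*$. This is impossible if $x^*\notin\mathcal O$. If $x^*\in\mathcal O$, it gives $|\det J_t|\ge(\mu r/4)^N|\det W|>1$ for large $\mu$, which is also impossible.

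Now let $x^*\in\partial\mathcal O$. If the theorem fails, there is a sequence of gains $\mu\to\infty$ with attractive orbits for which $\epsilon=\mu^{-1-o(1)}$. By (19), $x^{(t)}=x^*+O(\mu^{-1}\ln\mu)$. This estimate and those below are uniform in $t$.

- **Suppose $x^*$ is not a vertex.** Then one of the factors $x_i(1-x_i)$ in (20) is bounded away from zero. Hence $|\det J_t|\ge\mu^{1-o(1)}$, a contradiction.

- **Suppose $x^*$ is a vertex.** Replacing $x_i$ by $1-x_i$ where necessary preserves the form of the model, so we may assume $x^*=0$ and $T=0$. All coordinates of the orbit are then $\mu^{-1+o(1)}$. Inverting $\sigma$ gives $\mu Wx^{(t)}=-(\ln\mu)(\mathbf 1+o(1))$. Therefore
$$\mu x^{(t)}=(\ln\mu)(z+o(1)),\qquad J_t=(\ln\mu)(\Pi+o(1)),$$
where $z=-W^{-1}\mathbf 1\ne0$ and $\Pi=\operatorname{diag}(z)W$. Since $\Pi z=-z$, the spectral radius of $\Pi$ is positive.

  Write $\mathbb R^N=E_1\oplus E_2$, where $E_1$ is the spectral subspace of $\Pi$ for the eigenvalues of largest modulus and $E_2$ is that for the others. In suitable norms there are $\alpha>\beta>0$ with $|\Pi v|\ge\alpha|v|$ on $E_1$ and $|\Pi v|\le\beta|v|$ on $E_2$. Every matrix close enough to $\Pi$ maps the cone $\{|v_2|\le|v_1|\}$ into itself, and on this cone multiplies $|v_1|$ by at least $\alpha/2$. An orbit of period $Q$ thus has a multiplier of modulus at least $(\tfrac\alpha2\ln\mu)^Q>1$, a contradiction. ■

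When only $M<N$ gains grow and the others stay fixed, Tiňo et al. obtain a distance of order $\nu^{-M/N}$ in the growing gain $\nu$. For fixed $T$ this improves to $O(1/\nu)$. Indeed, the other neurons have bounded net inputs, so their slopes are bounded below. Hence $|\det J_t|\ge\mathrm{const}\cdot(\nu\epsilon)^M$ along any periodic orbit in $[\epsilon,1-\epsilon]^N$.

## 8 Relation to continuous-time networks

The fixed points of (2) are the equilibria of $\dot x=-x+F(x)$. For $Q=1$ and in the limit $\mu\to\infty$, their association with faces is therefore essentially that of Vidyasagar (1993). Duncan et al. (2021) give a combinatorial description of all equilibria, and study their stability, for steep sigmoidal models of gene regulation. Theorem 1 goes further, in discrete time, by treating all periods above one explicit gain.

For flows, asynchronous Boolean models can miss attractors of the continuous system (Cummins et al., 2026). A neuron in continuous time must leave saturation whenever it switches, so Lemma 2 has no direct counterpart there. For the same reason, the result on stable limit cycles recalled by Hirsch (1994) gives saturation only for most of the time. Theorem 4 shows that in discrete time, for almost every input, saturation holds at every step.

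## 9 Conclusion

When the margin $\delta$ exceeds $h$, the number of unsaturated neurons cannot increase along a trajectory. A finite graph then lists all periodic orbits with their stability types. The attractive orbits are those inherited from the threshold network, and they lie within $e^{2-\mu\delta}$ of the vertices. For non-singular weights they attract almost every state. The condition $\delta>h$ is optimal in every dimension.

For inputs with zero margin we have no classification, and saturation of all neurons can fail. For non-singular weights, the approach to the boundary is still faster than $1/\mu$ by a power of the gain, and it is exponential unless $-W^{-1}T$ lies on the boundary of the hypercube. We do not know the optimal rate in that remaining case.
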